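\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\KL}{KL}
\begin{document}
\title{Exponential Generalization Bounds for Set-to-Set Matching with Negative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exponential Generalization Bounds for Set-to-Set Matching}
\institute{}
\maketitle

\begin{abstract}
Models for set-to-set matching are trained on $m$ matched pairs of sets and on negative pairs made by recombining them.
Existing generalization bounds add a term of order $m^{-1/2}$ to the loss and gain nothing from the many items inside each set.
We show that the complexity term can be moved into the exponent when a matched pair consists of $N$ independent item pairs with hidden correspondences.
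For arbitrary unknown item distributions and any class of bounded item-level scores of pseudo-dimension $d$, we learn a matcher with loss at most $\exp(-c\Gamma+Cd\log(mN)/m)$, where $\Gamma$ is the best variance-penalized margin in the class.
In particular, two training pairs can suffice for an exponentially small loss.
A lower bound shows that the sample complexity is of order $1+(d\log N)/\Gamma$ for $d\le N^{1/4}$, and that one recombined negative per positive is as good as unlimited negatives, up to a constant factor.
For identically distributed items with a fixed fraction of outliers, a sufficiently rich class gives the Bayes error exponent up to a constant factor.
\end{abstract}

\section{Introduction}
Set-to-set matching asks whether two collections of items belong together, for example whether two cameras have recorded the same group of people.
Neural models score pairs of items, aggregate the scores, and are trained against negative examples obtained by recombining the matched sets~\cite{saito}.
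Kimura~\cite{kimura} gave margin and RKHS bounds for this task and asked how the rate depends on the number of negatives.
Those bounds, like recent ones for contrastive learning~\cite{hieu,li}, add a term of order $m^{-1/2}$ to the loss.
They therefore need exponentially many examples to certify an exponentially small loss, which is the accuracy one hopes for when the sets are large.

To improve on this, one has to use the items inside the sets.
We assume that a matched pair consists of independent item pairs whose correspondences are hidden, as in the broken sample model~\cite{degroot,bai}.
Jiao, Wu and Xu~\cite{jiao} determined detection thresholds in this model when the item distribution is known, and Gong, Wu and Xu~\cite{gong} treated an unknown linear dependence.
Beier et al.~\cite{beier} and Bi et al.~\cite{bi} estimate the item distribution from many pairs of sets by pseudo-likelihood.
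The closest distribution-free result is due to Chen, Gentile, Kaplan and Koren~\cite{chen}.
For $m$ bags with hidden correspondences, it gives an additive excess risk of order $\sqrt{d/m}$ for item-level classification.

We prove generalization bounds for the \emph{logarithm} of the set-level loss.
The main result, Theorem~\ref{thm:oracle}, is a learner satisfying
\begin{align*}
\log R(\hat f)\le -c\,\Gamma(\Hc)+C\,\frac{d\log(mN)+\log(1/\delta)}{m}
\end{align*}
with probability $1-\delta$.
Here $\Hc$ is any class of bounded black-box item scores of pseudo-dimension $d$, and $\Gamma(\Hc)$ is its best margin, which can be of order $N$.
The item distributions and their marginals are unknown, and the class need not describe them.
We also give an empirical margin bound, an RKHS bound and lower bounds.
The matcher is simple: it centers the matrix of item scores against a recombined pair and deletes the large singular values.

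Several ingredients are borrowed.
Our statistic is related to Hutchinson's trace estimator~\cite{hutchinson}.
Hanson--Wright inequalities~\cite{rudelson} have been applied to permutation statistics in~\cite{kim} and to hidden correspondences in~\cite{chen}.
Lemma~\ref{lem:df} is in the spirit of the random restriction theorems for rank in~\cite{briet}.
We also use ghost samples~\cite{vc} and PAC-Bayesian arguments~\cite{mcallester,langford}.
The new step is Lemma~\ref{lem:key}, which compares the truncated statistic on training and test sets for an arbitrary matrix of scores.

\section{Preliminaries}
Let $\mathfrak X$ be a standard Borel space of items and let $N\ge2$.
Sets are unordered and may contain repetitions.
The letters $c,C$ denote positive universal constants, and all suprema are assumed measurable.
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

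\subsection{Negative sampling with hidden correspondences}
Let $P_1,\dots,P_N$ be arbitrary unknown distributions on $\mathfrak X\times\mathfrak X$.
A positive pair $Z^+=(\X,\Y)\sim p^+$ is obtained by drawing $(X_i,Y_i)\sim P_i$ independently and setting
\begin{align*}
\X=\{X_1,\dots,X_N\},\qquad \Y=\{Y_1,\dots,Y_N\}.
\end{align*}
We call $i$ a slot.
Slots are not observed, so the learner does not know which items correspond.
Different $P_i$ can represent different item categories, and a blank symbol can represent missing items.
A negative pair $Z^-\sim p^-$ takes its two sets from two independent positive pairs.
The learner receives a sample $S$ of $m=2B$ independent positive pairs and nothing else.

\begin{definition}[Matching error and expected loss]
For a matching function $f$ and independent $Z^+,Z^-$, let
\begin{align*}
\err(f)&\coloneqq \mathbb P[f(Z^+)<f(Z^-)]+\tfrac12\mathbb P[f(Z^+)=f(Z^-)],\\
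R(f)&\coloneqq \E\, e^{-(f(Z^+)-f(Z^-))}=\E\, e^{-f(Z^+)}\cdot\E\, e^{f(Z^-)}.
\end{align*}
\end{definition}
The loss $R(f)$ bounds both $\err(f)$ and the logistic loss of~\cite{kimura}.
By H\"older's inequality, $\log R$ is convex.
It also controls selection among $K$ candidates, of which $K-1$ are independent of the query.
Applying Markov's inequality on both sides of the best threshold shows that the selection fails with probability at most $2\sqrt{(K-1)R(f)}$.

An item score is a function $h:\mathfrak X\times\mathfrak X\to\mathbb R$, such as a neural network.
For $Z=(\X,\Y)$, write $h[Z]=\sum_{x\in\X}\sum_{y\in\Y}h(x,y)$ for its cross-similarity.
We assume $\E\,h^2[Z^\pm]<\infty$.

\begin{definition}[Margin of an item score]
Let
\begin{align*}
s(h)\coloneqq \E\,h[Z^+]-\E\,h[Z^-],\qquad
v(h)\coloneqq\inf_g\left(\E\,g^2[Z^+]+\E\,g^2[Z^-]\right),
\end{align*}
where $g(x,y)=h(x,y)-a(x)-b(y)$ and $a,b$ range over bounded functions.
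The margin of $h$ is $\gamma(h)\coloneqq s(h)-v(h)$, and $\Gamma(\Hc)\coloneqq\sup_{h\in\Hc}\gamma(h)$.
\end{definition}
The best scalar multiple of $h$ has margin $s(h)^2/(4v(h))$, so the margin is a squared signal-to-noise ratio.
Only the $N$ terms whose two items share a slot contribute to $s(h)$.

\section{Exponential margin bound for set-to-set matching}
We first define the matcher and the empirical quantity that controls its loss.
Both use a universal constant $\eta\in(0,\frac12]$, fixed in Lemma~\ref{lem:key}.

\begin{definition}[Spectral truncation]
For a real matrix $A$, let $A^\circ$ be obtained by centering its rows and its columns.
Let $[A]$ be obtained from $A^\circ$ by replacing every singular value larger than $1$ by $0$.
Writing $\sigma_k$ for singular values, put
\begin{align*}
\df_0(A)\coloneqq\sum_k\min\{\sigma_k(A)^2,1\},\qquad \df(A)\coloneqq\df_0(A^\circ).
\end{align*}
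\end{definition}

\begin{definition}[Truncated contrast]
For sets $\X,\X',\Y,\Y'$ of size $N$, let $A$ be the matrix $(\eta^2h(x,y))$ with rows $\X\sqcup\X'$ and columns $\Y\sqcup\Y'$.
Let $u$ be $+1$ on $\X$ and $-1$ on $\X'$, and let $w$ be $+1$ on $\Y$ and $-1$ on $\Y'$.
Then
\begin{align*}
\Lambda_h(\X,\X';\Y,\Y')\coloneqq u^\top[A]w .
\end{align*}
\end{definition}

\begin{definition}[Empirical margin and matcher]
Split $S$ into $B$ blocks, where block $b$ consists of $(\X_b,\Y_b)$ and $(\X'_b,\Y'_b)$.
Let $\Lambda_b(h)=\Lambda_h(\X_b,\X_b';\Y_b,\Y_b')$, and let $A_b(h)$ be the matrix used to compute it.
Define
\begin{align*}
\hat\gamma_b(h)&\coloneqq\eta\Lambda_b(h)-\df(A_b(h)),&
\hat\gamma(h)&\coloneqq\frac1B\sum_{b=1}^B\hat\gamma_b(h),\\
f_{h,b}(\X,\Y)&\coloneqq2\eta\,\Lambda_h(\X,\X_b;\Y,\Y'_b),&
f_h&\coloneqq\frac1B\sum_{b=1}^Bf_{h,b}.
\end{align*}
\end{definition}
Without truncation, $\Lambda_b$ would be proportional to the cross-similarity of the two positives minus that of the two recombined negatives $(\X_b,\Y_b')$ and $(\X_b',\Y_b)$.
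The function $f_h$ is bounded and permutation invariant.

In the next four lemmas, $A$ is an \emph{arbitrary fixed} matrix whose rows and columns are indexed by $[N]\times[4]$.
We call $\{i\}\times[4]$ a group.
Let $\pi_1,\dots,\pi_N$ be independent uniform permutations of $[4]$, and set
\begin{align*}
T_a=\{(i,\pi_i(a)):i\in[N]\},\qquad u_{ab}=1_{T_a}-1_{T_b}\quad(a\ne b).
\end{align*}
Let $\Lambda_{ab,a'b'}$ be the truncated contrast of the submatrix with rows $T_a\cup T_b$ and columns $T_{a'}\cup T_{b'}$, with signs $u_{ab}$ and $u_{a'b'}$.
Let $A_{ab}$ be the principal submatrix on $T_a\cup T_b$.
The first lemma follows the standard arguments of~\cite{hsu,rudelson}.

\begin{lemma}\label{lem:chaos}
Let $u=u_{ab}$ and $w=u_{a'b'}$.
\begin{enumerate}
\item[(i)] Suppose that $H$ depends only on $T_a\cup T_b$, that $0\preceq H\preceq I$, and that $\tr H\le D$ for a constant $D$.
Then $\log\E\,e^{t\,u^\top Hu}\le4tD$ for $0\le t\le\frac18$.
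\item[(ii)] Let $G$ be fixed with $\|G\|\le1$, and let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$.
Then $\E\,u^\top Gw=\langle e_a-e_b,e_{a'}-e_{b'}\rangle\,\tau_G$, where $\tau_G$ depends only on $G$.
Moreover, for $|t|\le c$,
\begin{align*}
\log\E\exp\left\{t(u^\top Gw-\E\,u^\top Gw)\right\}\le Ct^2\|G\|_F^2 .
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_i,w_i\in\mathbb R^4$ be the parts of $u,w$ in group $i$.
Given $T_a\cup T_b$, the $u_i$ are independent, symmetric and of norm $\sqrt2$.
Hence $\E\,e^{\langle z,u\rangle}\le e^{\|z\|^2}$ conditionally.
For a standard Gaussian vector $z$, and still conditionally,
\begin{align*}
\E\,e^{t\,u^\top Hu}=\E\,e^{\sqrt{2t}\langle H^{1/2}z,u\rangle}\le\E\,e^{2t\,z^\top Hz}=\det(I-4tH)^{-1/2}\le e^{4t\tr H}.
\end{align*}
This proves (i).

The matrix $\E\,u_iw_i^\top$ commutes with permutations and annihilates constants.
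It is therefore $\frac13\langle e_a-e_b,e_{a'}-e_{b'}\rangle$ times the centering projection of $\mathbb R^4$.
Different groups are independent and centered, so the formula for the mean follows.

Split $G$ into $4\times4$ blocks $G_{ij}$.
The terms $u_i^\top G_{ii}w_i$ are independent and bounded in absolute value by $2\|G_{ii}\|_F$.
By Hoeffding's lemma, their centered sum has log-moment generating function at most $2t^2\|G\|_F^2$.
The remaining terms sum to $4\,\E_J\,u^\top G_Jw$.
Here $J$ is a uniform subset of $[N]$, and $G_J$ keeps the blocks with $i\in J$ and $j\notin J$.
For fixed $J$, the relevant parts of $u$ and $w$ are independent.
So, for $16t^2\le\frac18$, part (i) gives
\begin{align*}
\E\,e^{4t\,u^\top G_Jw}\le\E\,e^{16t^2\|G_Jw\|^2}\le e^{64t^2\|G\|_F^2}.
\end{align*}
Jensen's inequality in $J$ and the Cauchy--Schwarz inequality finish the proof.
\qed
\end{proof}

The truncation of a submatrix depends on both its rows and its columns, and together these can determine the signs.
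The next lemma replaces it by the truncation of the whole matrix, which is not random.

\begin{lemma}\label{lem:trunc}
For $0\le t\le\frac1{64}$,
\begin{align*}
\log\E\exp\left\{t\left|\Lambda_{ab,a'b'}-u_{ab}^\top[A]u_{a'b'}\right|\right\}\le24\,t\,\df(A).
\end{align*}
\end{lemma}
\begin{proof}
Write $u=u_{ab}$, $w=u_{a'b'}$, $G=[A]$ and $W=A^\circ-G$.
Then $\|G\|\le1$ and $\df(A)=\|G\|_F^2+\operatorname{rank}W$.
Let $\Pi$ be the orthogonal projection onto the zero-sum vectors supported on $T_a\cup T_b$.
Define $\Pi'$ in the same way for $T_{a'}\cup T_{b'}$.
The centered submatrix, padded with zeros, is $A'=\Pi A^\circ\Pi'$.
Put $G'=\Pi G\Pi'$.
Since $\Pi u=u$ and $\Pi'w=w$, the difference to be bounded is $u^\top([A']-G')w$.

Let $U$ be the orthogonal projection onto the range of $\Pi W$.
Let $V$ be the orthogonal projection onto the span of the right singular vectors of $A'$ with singular value larger than $1$.
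Then $[A']=A'(I-V)$ and $(I-U)A'=(I-U)G'$, so
\begin{align*}
[A']-G'=U([A']-G')-(I-U)G'V .
\end{align*}
Consequently,
\begin{align*}
|u^\top([A']-G')w|
&\le\|Uu\|\left(\|[A']w\|+\|Gw\|\right)+\left(\|G^\top u\|+\|Uu\|\right)\|Vw\|\\
&\le2\|Uu\|^2+\|G^\top u\|^2+\|Gw\|^2+\left(\|[A']w\|^2+\|Vw\|^2\right).
\end{align*}
The last bracket equals $w^\top\min\{A'^\top A',1\}w$, where the minimum acts on eigenvalues.
The function $\phi(x)=x/(1+x)$ is operator monotone on $[0,\infty)$ and satisfies $\min\{x,1\}\le2\phi(x)$.
Also $A'^\top A'\preceq\Pi'(A^\circ)^\top A^\circ\Pi'$.
With $H=\phi(\Pi'(A^\circ)^\top A^\circ\Pi')$, we obtain
\begin{align*}
|u^\top([A']-G')w|\le2u^\top Uu+u^\top GG^\top u+w^\top G^\top Gw+2w^\top Hw .
\end{align*}
Now $U$ depends only on $T_a\cup T_b$, and $H$ depends only on $T_{a'}\cup T_{b'}$.
All four matrices on the right lie between $0$ and $I$ and have trace at most $\df(A)$.
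For $H$, this holds because $\sigma_k(A^\circ\Pi')\le\sigma_k(A^\circ)$.
Apply H\"older's inequality with four equal exponents, and then Lemma~\ref{lem:chaos}(i).
\qed
\end{proof}

The learner sees only the submatrix $A_{12}$.
We show that this submatrix retains a constant fraction of $\df(A)$.

\begin{lemma}\label{lem:df}
There is a universal $c_1>0$ such that $\E\,e^{-\df(A_{12})}\le e^{-c_1\df(A)}$.
\end{lemma}
\begin{proof}
First suppose that $\df(A)\ge256$.
Let $T,T'$ be independent copies of $T_1$.
For a matrix $F$ with rows indexed by $[N]\times[4]$, put $H=\min\{FF^\top,1\}$.
Since $H\preceq FF^\top$ and $0\preceq H\preceq I$, the rows in $T$ satisfy $\df_0(F_{T,\cdot})\ge\sum_{k\in T}H_{kk}$.
This is a sum of independent $[0,1]$-valued variables with total mean $\df_0(F)/4$.
Using $e^{-x}\le1-x/2$ on $[0,1]$, we get
\begin{align*}
\E\,e^{-t\df_0(F_{T,\cdot})}\le e^{-t\df_0(F)/8}\qquad(0\le t\le1).
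\end{align*}
Apply this to the columns with $t=1$ and then to the rows with $t=\frac18$.
The result is $\E\exp\{-\df_0((A^\circ)_{T,T'})\}\le e^{-\df(A)/64}$.

In each group where $T$ and $T'$ agree, add to $T\cup T'$ a second index chosen uniformly.
The resulting set has the law of $T_1\cup T_2$.
Deleting rows or columns does not increase $\df_0$.
By interlacing, centering on one side decreases $\df_0$ by at most $1$.
Under this coupling, therefore, $\df(A_{12})\ge\df_0((A^\circ)_{T,T'})-2$.
Hence $\E\,e^{-\df(A_{12})}\le e^{2-\df(A)/64}\le e^{-\df(A)/128}$.

Now suppose that $\df(A)<256$, and let $\Delta=A_{pq}-A_{pq'}-A_{p'q}+A_{p'q'}$.
Summing over $p,p',q,q'\in T_1\cup T_2$ gives $\sum\Delta^2=16N^2\|A_{12}^\circ\|_F^2$.
Call a quadruple good if $p,p'$ lie in different groups and $q,q'$ lie in different groups.
A good quadruple has at most two indices in any group, so it lies in $T_1\cup T_2$ with probability at least $1/36$.

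The Laplacian of the complete multipartite graph on the groups is at least $4N-4\ge2N$ on zero-sum vectors.
Using this on both sides shows that the sum of $\Delta^2$ over all good ordered quadruples is at least $16N^2\|A^\circ\|_F^2$.
Thus $\E\|A_{12}^\circ\|_F^2\ge\|A^\circ\|_F^2/36$.
We always have $\|A_{12}^\circ\|_F\le\|A^\circ\|_F$, so concavity of $\min\{x,1\}$ gives
\begin{align*}
\E\min\{\|A_{12}^\circ\|_F^2,1\}\ge\frac{\min\{\|A^\circ\|_F^2,1\}}{36}\ge\frac{\df(A)}{36\cdot256}.
\end{align*}
Finally, $e^{-\df(A_{12})}\le1-\frac12\min\{\|A_{12}^\circ\|_F^2,1\}$.
\qed
\end{proof}

\begin{lemma}\label{lem:key}
Let
\begin{align*}
\xi^+=\Lambda_{12,12}-2\Lambda_{31,32},\qquad
\xi^-=2\Lambda_{31,42},\qquad
\xi^0=\Lambda_{12,12}-\Lambda_{34,34}.
\end{align*}
There is a universal $\eta\in(0,\frac12]$ such that, for every $A$,
\begin{align}
\E\exp\left\{\eta\xi^\pm-\tfrac12\df(A_{12})\right\}&\le1,\label{eq:key}\\
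\E\exp\left\{\eta^2\xi^0+\eta\df(A_{34})-\tfrac12\df(A_{12})\right\}&\le1.\label{eq:key0}
\end{align}
\end{lemma}
\begin{proof}
Replace each $\Lambda_{ab,a'b'}$ by $u_{ab}^\top[A]u_{a'b'}$.
For the indices $(12,12)$, $(31,32)$, $(31,42)$ and $(34,34)$, the inner products in Lemma~\ref{lem:chaos}(ii) are $2,1,0,2$.
So each of the three variables has mean zero after the replacement.
Since $\|[A]\|_F^2\le\df(A)$, Lemmas~\ref{lem:chaos} and~\ref{lem:trunc} and H\"older's inequality give universal $c_0,C_0$ with
\begin{align*}
\log\E\,e^{t\xi}\le C_0\,t\,\df(A)\qquad\left(0\le t\le c_0,\ \xi\in\{\xi^+,\xi^-,\xi^0\}\right).
\end{align*}
Also $\df(A_{34})\le\df(A)$.
Take $\eta=\frac12\min\{1,c_0,c_1/(C_0+1)\}$.
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:df}, the logarithm of each left-hand side is at most $(\eta(C_0+1)-c_1/2)\df(A)\le0$.
\qed
\end{proof}

\begin{theorem}[Exponential margin bound]\label{thm:margin}
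Let $\mathcal N$ be the largest number of distinct restrictions of $\Hc$ to a set of at most $8mN^2$ item pairs.
With probability at least $1-\delta$, all $h\in\Hc$ satisfy
\begin{align}
\log R(f_h)\le-\hat\gamma(h)+\frac4m\log\frac{2\mathcal N}{\delta}.\label{eq:margin}
\end{align}
For a fixed prior $\rho_0$ on item scores, with probability at least $1-\delta$, all distributions $\rho$ satisfy
\begin{align}
\log R(\E_{h\sim\rho}f_h)\le-\E_{h\sim\rho}\hat\gamma(h)+\frac4m\left(\KL(\rho\|\rho_0)+\log\frac2\delta\right).\label{eq:pac}
\end{align}
\end{theorem}
\begin{proof}
With expectations taken over a test pair only, define
\begin{align*}
\Psi^+(h)&=\sum_{b}\left(\eta\Lambda_b(h)-\tfrac12\df(A_b(h))+\log\E\,e^{-f_{h,b}(Z^+)}\right),\\
\Psi^-(h)&=\sum_{b}\left(-\tfrac12\df(A_b(h))+\log\E\,e^{f_{h,b}(Z^-)}\right).
\end{align*}
Convexity of $\log R$ gives
\begin{align}
\log R(f_h)\le-\hat\gamma(h)+\left(\Psi^+(h)+\Psi^-(h)\right)/B.\label{eq:psi}
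\end{align}
We claim that $\E\sup_{h\in\Hc}e^{\Psi^\pm(h)}\le\mathcal N$.

Number the two training pairs of each block $1$ and $2$.
Add to each block two independent positive pairs, numbered $3$ and $4$.
Pair $3$ is a positive test pair.
The first set of pair $3$ and the second set of pair $4$ form a negative test pair.
Each enlarged block gives a matrix of values of $\eta^2h$, indexed by slot and pair number.
Let $\xi_b^\pm(h)$ be the variables of Lemma~\ref{lem:key} for this matrix, with all $\pi_i$ equal to the identity.
Then
\begin{align*}
e^{\Psi^\pm(h)}=\E\left[\prod_b\exp\left\{\eta\xi_b^\pm(h)-\tfrac12\df(A_b(h))\right\}\,\middle|\,S\right].
\end{align*}
Moving the supremum over $h$ inside this expectation can only increase it.

In each block, the four item pairs in slot $i$ are i.i.d.\ with law $P_i$.
We may therefore permute them uniformly, independently over slots and blocks, without changing their law.
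Condition on the unpermuted items.
The $B$ matrices have $8mN^2$ entries in total, so the supremum is at most a sum of $\mathcal N$ terms.
Each term has expectation at most $1$, by~\eqref{eq:key} and independence across blocks.
This proves the claim, and~\eqref{eq:margin} follows from Markov's inequality and~\eqref{eq:psi}.

For a single score, the claim says that $\E\,e^{\Psi^\pm(h)}\le1$.
So with probability at least $1-\delta$, we have $\E_{\rho_0}e^{\Psi^\pm}\le2/\delta$ for both signs.
The Donsker--Varadhan inequality then gives $\E_\rho\Psi^\pm\le\KL(\rho\|\rho_0)+\log(2/\delta)$.
Average~\eqref{eq:psi} over $\rho$ and use convexity again.
\qed
\end{proof}

\begin{remark}
The right-hand side of~\eqref{eq:margin} is computed from the sample, so it certifies the output of any training procedure over $\Hc$.
Some independence inside the sets is needed for this.
If $p^+$ were arbitrary, a failure event of probability $1/(2m)$ would be absent from the sample at least half of the time, and no such certificate could go below order $1/m$.
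\end{remark}

\begin{remark}
If $p^+$ is invariant under exchanging the two sets, then replacing $f$ by $\frac12(f(\X,\Y)+f(\Y,\X))$ does not increase $R$.
All our upper bounds then hold for matchers that are exchangeable in the sense of~\cite{saito}.
\end{remark}

\section{Oracle and RKHS bounds for set-to-set matching}
We now compare the empirical margin with $\gamma(h)$.
Second moments of $h$ are enough for an exponential lower tail.

\begin{lemma}\label{lem:tail}
Fix a distribution $\rho$ on item scores under which $\gamma$ is integrable, for example a point mass.
With probability at least $1-\delta$,
\begin{align*}
\E_{h\sim\rho}\hat\gamma(h)\ge2\eta^3\,\E_{h\sim\rho}\gamma(h)-\frac{2}{\eta m}\log\frac1\delta .
\end{align*}
\end{lemma}
\begin{proof}
Fix $h$, and write $A=A_b(h)$ and $\Lambda=\Lambda_b(h)$.
Apply~\eqref{eq:key0} to the matrix of four independent positive pairs and average over the items.
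Pairs $1,2$ are independent of pairs $3,4$, so
\begin{align*}
\E\,e^{\eta^2\Lambda-\df(A)/2}\cdot\E\,e^{-\eta\hat\gamma_b(h)}\le1 .
\end{align*}
By Jensen's inequality,
\begin{align}
\log\E\,e^{-\eta\hat\gamma_b(h)}\le-\eta^2\E\Lambda+\tfrac12\E\df(A).\label{eq:jensen}
\end{align}

Centering is an orthogonal projection that annihilates matrices of the form $a(x)+b(y)$.
Hence $\E\df(A)\le\E\|A^\circ\|_F^2\le2\eta^4v(h)$.
Index the rows and columns of $A$ by the $2N$ item pairs, so that $\Lambda=u^\top[A]u$.
Without truncation, $\E\,u^\top A^\circ u=2\eta^2s(h)$.

Let $W=A^\circ-[A]$.
Its nonzero singular values exceed $1$, so $\|W\|_*\le\|A^\circ\|_F^2$.
Swapping the two item pairs of each slot at random preserves their law.
It amounts to keeping $A$ fixed and multiplying each slot of $u$ by an independent sign.
The average of $uu^\top$ over these signs has operator norm $2$.
Thus $|\E\,u^\top Wu|\le2\E\|W\|_*\le4\eta^4v(h)$, and
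\begin{align*}
\E\Lambda\ge2\eta^2s(h)-4\eta^4v(h).
\end{align*}
Since $\eta\le\frac12$, inequality~\eqref{eq:jensen} yields $\log\E\,e^{-\eta\hat\gamma_b(h)}\le-2\eta^4\gamma(h)$.
By H\"older's inequality, the same holds with $\hat\gamma_b$ and $\gamma$ averaged over $\rho$.
Multiply over the independent blocks and apply Markov's inequality.
\qed
\end{proof}

Recall that the pseudo-dimension of $\Hc$ is the VC dimension of the sets $\{(x,y,t):h(x,y)\ge t\}$, $h\in\Hc$.

\begin{theorem}[Oracle bound]\label{thm:oracle}
Let $D=\log|\Hc|$ if $\Hc$ is finite.
Alternatively, let $D=d\log(mN)$ if $\Hc$ is $[-1,1]$-valued with pseudo-dimension at most $d$, where $d\ge1$.
There is a learner such that, for all $P_1,\dots,P_N$ with $\Gamma(\Hc)>0$, all even $m\ge2$ and all $\delta\in(0,\frac12]$, with probability at least $1-\delta$,
\begin{align*}
\log R(\hat f)\le-c\,\Gamma(\Hc)+C\,\frac{D+\log(1/\delta)}{m}.
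\end{align*}
\end{theorem}
\begin{proof}
For a class with $\mathcal N<\infty$, let $\hat h$ maximize $\hat\gamma$ and output $\hat f=f_{\hat h}$.
For each fixed $h$ in the class, \eqref{eq:margin} and Lemma~\ref{lem:tail} give, with probability at least $1-\delta$,
\begin{align}
\log R(\hat f)\le-2\eta^3\gamma(h)+\frac Cm\log\frac{\mathcal N}{\delta}.\label{eq:oracle}
\end{align}
This settles the finite case.

In the other case, let $\tilde h$ be $h/2$ rounded down to a multiple of $1/(mN)$, and run the learner on the rounded class.
We have $s(\tilde h)\ge s(h)/2-1/m$ and $v(\tilde h)\le v(h)/2+4/m^2$.
Hence $\gamma(\tilde h)\ge\gamma(h)/2-3/m$.
A restriction of $\tilde h$ to $8mN^2$ points is determined by at most $16m^2N^3$ comparisons of $h$ with fixed thresholds.
Sauer's lemma therefore gives $\mathcal N\le(1+16m^2N^3)^d$.
Apply~\eqref{eq:oracle} to $\tilde h$, where $\gamma(h)\ge\Gamma(\Hc)/2$.
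\qed
\end{proof}

For an RKHS ball, the term $\kappa r/\sqrt m$ of~\cite{kimura} moves into the exponent in the same way.
Let $\mathsf K$ be a measurable kernel on $\mathfrak X\times\mathfrak X$ with a separable RKHS, and suppose that $\mathsf K(z,z)\le\kappa^2$.

\begin{theorem}[Exponential RKHS bound]
Let $\Hc_r=\{g/N:\|g\|_{\mathsf K}\le r\}$.
There is a learner such that, whenever $\Gamma(\Hc_r)>0$ and $\delta\in(0,\frac12]$, with probability at least $1-\delta$,
\begin{align*}
\log R(\hat f)\le-c\,\Gamma(\Hc_r)+C\left(\frac{\kappa r}{\sqrt m}+\frac{\log(1/\delta)}m\right).
\end{align*}
\end{theorem}
\begin{proof}
Let $(\varphi_k)$ be an orthonormal basis of the RKHS, and let $\sigma^2=r/(\kappa\sqrt m)$.
Let $\rho_g$ be the law of $h=N^{-1}\sum_ka_k\varphi_k$, where the $a_k$ are independent Gaussians with means $\langle g,\varphi_k\rangle$ and variance $\sigma^2$.
At each point the series converges almost surely, and we set $h=0$ where it diverges.
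Then $\KL(\rho_g\|\rho_0)\le\|g\|_{\mathsf K}^2/(2\sigma^2)$.
Each value $h(z)$ has mean $g(z)/N$ and variance at most $\sigma^2\kappa^2/N^2$.
Since $s$ is linear and $v$ involves $2N^2$ squares,
\begin{align*}
\E_{\rho_g}\gamma(h)\ge\gamma(g/N)-2\sigma^2\kappa^2 .
\end{align*}
Choose $\hat g$ in the ball to maximize $\E_{\rho_g}\hat\gamma$ to within $1/m$, and output $\E_{\rho_{\hat g}}f_h$.
Combine~\eqref{eq:pac} with Lemma~\ref{lem:tail} for a fixed $g$ with $\gamma(g/N)\ge\Gamma(\Hc_r)/2$.
Both $\sigma^2\kappa^2$ and $r^2/(\sigma^2m)$ equal $\kappa r/\sqrt m$.
\qed
\end{proof}

\begin{remark}
If $d\log N+\log(1/\delta)\le c\,\Gamma(\Hc)$, then $m=2$ positive pairs give loss $e^{-c'\Gamma(\Hc)}$.
The learned function then finds the partner among exponentially many candidates.
\end{remark}

\begin{remark}
Plain cross-similarity does not attain the exponent $\gamma(h)$.
Let $N\ge4$, let $X_i$ be uniform on $[N]$, and let $Y_i$ be a copy of $X_i$ or an independent uniform symbol, each with probability $\frac12$.
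For $h=\frac1{24}1_{x=y}$ we have $\gamma(h)\ge N/192$.
With probability at least $\frac12$, a positive pair has fewer than $4N$ coincidences.
With $k=\lceil2\sqrt N\rceil$, both sets of a negative pair contain at least $k$ copies of the symbol $1$ with probability at least $N^{-2k}$.
So the score $h[Z]$ has error at least $e^{-C\sqrt N\log N}$, whereas Theorem~\ref{thm:oracle} gives $e^{-cN}$ for large $N$.
\end{remark}

\section{Lower bounds for set-to-set matching}
We show that both terms in Theorem~\ref{thm:oracle} have the right order.
In this section all slots have the same law $P$, with marginals $\mu,\nu$, and $Q=\mu\otimes\nu$.
List each set in a uniformly random order, so that $p^-=\mu^N\otimes\nu^N$.
If $P$ has density $L$ with respect to $Q$, then $p^+$ has density
\begin{align*}
\mathcal L=\frac1{N!}\sum_\pi\prod_iL(x_i,y_{\pi(i)})
\end{align*}
with respect to $p^-$.
The following calculation is due to Bai and Hsing~\cite{bai} when $L=L'$; see also~\cite{jiao}.

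\begin{lemma}\label{lem:moment}
Let $L,L'\in L^2(Q)$ be densities with marginals $\mu,\nu$, and let $\mathsf T,\mathsf T'$ be the integral operators with these kernels.
Suppose that $\mathsf T^*\mathsf T'$ is positive semidefinite, with eigenvalues $\beta_k<1$ on the centered functions.
Then $\E_{p^-}[\mathcal L\mathcal L']\le\prod_k(1-\beta_k)^{-1}$.
\end{lemma}
\begin{proof}
The function $\mathcal L$ is the kernel of $\mathsf T^{\otimes N}$ composed with the projection onto symmetric functions.
So the expectation is the trace of $(\mathsf T^*\mathsf T')^{\otimes N}$ on symmetric functions.
The constants have eigenvalue $1$, and hence this trace is the sum of all monomials in the $\beta_k$ of degree at most $N$.
\qed
\end{proof}

\begin{theorem}[Sample size lower bound]\label{thm:lower}
Let $0<\gamma_0\le N/2$, and consider two cases:
\begin{enumerate}
\item[(a)] $d=1$ and $M\ge2$ is any integer;
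\item[(b)] $M=N$ and $d$ is an integer with $1\le d\le N^{1/4}$.
\end{enumerate}
There is a $[0,1]$-valued class $\Hc$, of size $M$ in case (a) and of pseudo-dimension at most $d$ in case (b), and a finite family of laws $P$, with the following properties.
The laws have common marginals and satisfy $\Gamma(\Hc)\ge\gamma_0/384$.
If
\begin{align*}
m+1\le\frac{d\log M}{4\gamma_0},
\end{align*}
then every learner has $\E\err(\hat f)\ge\frac12-(d/\sqrt M)^{1/2}$ under one of these laws.
\end{theorem}
\begin{proof}
Let $\lambda=\gamma_0/(Nd)$ and $q=\lfloor N^2d/\gamma_0\rfloor$.
Then
\begin{align*}
\lambda d\le\tfrac12,\qquad\lambda q\le N,\qquad q\ge2Nd,\qquad\gamma_0/2\le\lambda^2qd\le\gamma_0 .
\end{align*}
Items are arrays in $[q]^{d\times M}$, and $\mu=\nu$ is uniform.
For $\theta\in[M]^d$, let $P_\theta$ have density
\begin{align*}
L_\theta(x,y)=1+\lambda\sum_{j=1}^d\left(q\,1\{x_{j\theta_j}=y_{j\theta_j}\}-1\right).
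\end{align*}
In case (a), let $E_\theta$ be the event $x_{1\theta}=y_{1\theta}$.
In case (b), let it be the event that $x$ and $y$ agree in exactly one coordinate, and that this coordinate is some $(j,\theta_j)$.
Let $\Hc$ consist of the scores $h_\theta=t\,1_{E_\theta}$, where $t=\lambda q/(24N)$.
In case (b), each $E_\theta$ is a union of $d$ members of one disjoint family, so the pseudo-dimension is at most $d$.

In both cases $d/(2q)\le Q(E_\theta)\le d/q$; in case (b) this uses $dM\le q/2$.
On $E_\theta$ we have $L_\theta=1+\lambda(q-d)$.
Under $P_\theta$, therefore,
\begin{align*}
s(h_\theta)&=tN\lambda(q-d)Q(E_\theta)\ge tN\lambda d/4,\\
v(h_\theta)&\le t^2N(\lambda q+2N)Q(E_\theta)\le3t^2N^2d/q .
\end{align*}
Hence $\gamma(h_\theta)\ge\lambda^2qd/192\ge\gamma_0/384$.

The operator $\mathsf T_\theta$ fixes the constants and multiplies the centered functions of each single coordinate $(j,\theta_j)$ by $\lambda$.
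It vanishes on the orthogonal complement of these functions.
If $\theta$ and $\theta'$ agree in $k$ places, Lemma~\ref{lem:moment} gives
\begin{align*}
\E_{p^-}[\mathcal L_\theta\mathcal L_{\theta'}]\le(1-\lambda^2)^{-k(q-1)}\le e^{2\gamma_0k/d}.
\end{align*}
Draw $\theta$ uniformly, and let $\bar p$ be the joint law of $S$ and a positive test pair.
For independent uniform $\theta,\theta'$, the number $k$ is binomial with parameters $d$ and $1/M$.
Thus
\begin{align*}
1+\chi^2\left(\bar p\,\|\,(p^-)^{m+1}\right)\le\E\,M^{k/2}\le(1+M^{-1/2})^d\le1+2d/\sqrt M .
\end{align*}
The total variation distance is then at most $(d/\sqrt M)^{1/2}$.
If all pairs are drawn independently from $p^-$, every learner has expected error exactly $\frac12$.
\qed
\end{proof}

\begin{remark}
Let $N$ be large, $1\le\gamma_0\le N/2$ and $d\le N^{1/4}$, and fix $\delta$.
Consider all classes of pseudo-dimension at most $d$ and all laws with $\Gamma(\Hc)\ge\gamma_0/384$.
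By Theorems~\ref{thm:oracle} and~\ref{thm:lower}, the critical number of positive pairs is
\begin{align*}
m\asymp1+\frac{d\log N}{\gamma_0}.
\end{align*}
Below this order, no learner does much better than guessing in the worst case.
Above it, the loss is at most $e^{-c\gamma_0}$.
The factor $\log N$ is needed even for $d=1$.
For large finite classes, the critical number is of order $1+(\log|\Hc|)/\gamma_0$.
\end{remark}

\begin{remark}
Our learner trains on one recombined negative per positive, which is the ratio $\alpha=\frac12$ in~\cite{kimura}.
The laws in Theorem~\ref{thm:lower} share the same $p^-$, so the lower bound also applies to learners with unlimited negatives.
Further negatives thus improve these worst-case sample sizes by at most a constant factor.
\end{remark}

It remains to compare the margin with the performance of arbitrary functions of two sets.
In the present setting, $s(h)=N\int h\,d(P-Q)$, and $v(h)$ is the infimum of $N\int g^2\,d(P+(2N-1)Q)$.
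Since $s(g)=s(h)$, pointwise maximization gives
\begin{align}
\Gamma^*\coloneqq\sup_h\gamma(h)=\frac N4\int\frac{(dP-dQ)^2}{dP+(2N-1)\,dQ}.\label{eq:star}
\end{align}
The maximum is attained by the bounded score $(L-1)/(2(L+2N-1))$, read as $\frac12$ on the singular part of $P$.
This is an affine function of a sigmoid of $\log L-\log(2N-1)$.
The next bound is a truncated form of the second moment method of~\cite{bai,jiao}.

\begin{theorem}[Error lower bound]\label{thm:bayes}
Suppose that $P\ge\omega Q$ for some $\omega\in(0,1]$, so that a slot holds two unrelated items with probability $\omega$.
Then every matching function satisfies $\err(f)\ge\frac14e^{-C\Gamma^*/\omega}$.
\end{theorem}
\begin{proof}
Let $L\ge\omega$ be the density of the absolutely continuous part of $P$.
Put $L_0=\min\{L,N\}$ and $\tau=1-\int L_0\,dQ\le1-\omega$.
The function $\psi(l)=(l-1)^2/(l+2N-1)$ is increasing for $l\ge1$.
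It satisfies $(\min\{l,N\}-1)^2\le3N\psi(l)$ for all $l\ge0$, and $l\le12\psi(l)$ for $l>N$.
The singular part contributes its mass to the integral in~\eqref{eq:star}.
Therefore
\begin{align*}
\int(L_0-1)^2dQ\le12\Gamma^*,\qquad N\tau\le48\Gamma^* .
\end{align*}

Let $a(x)=1-\int L_0(x,\cdot)\,d\nu\ge0$ and $b(y)=1-\int L_0(\cdot,y)\,d\mu\ge0$.
The density $\tilde L=(L_0+a+b)/(1+\tau)$ defines a law $\tilde P$ with marginals $\mu,\nu$.
The function $(1+\tau)(\tilde L-1)$ is $L_0-1$ centered in each variable.
So the squares of the singular values of $\tilde L$ on centered functions sum to at most $12\Gamma^*$.
Since $\tilde L\ge\omega/2$, each of these singular values is at most $1-\omega/2$.
By Lemma~\ref{lem:moment}, the law $\tilde p$ of a positive pair under $\tilde P$ satisfies
\begin{align*}
\int\tilde p^{\,2}/p^-\le e^{24\Gamma^*/\omega}.
\end{align*}

Write $\aff(p,p')=\int\sqrt{pp'}$.
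Both $P$ and $\tilde P$ dominate $L_0Q/(1+\tau)$, so $\aff(P,\tilde P)\ge\frac{1-\tau}{1+\tau}\ge e^{-2\tau/\omega}$.
Tensorization and data processing give $\aff(p^+,\tilde p)\ge e^{-96\Gamma^*/\omega}$.
By H\"older's inequality with exponents $4,2,4$,
\begin{align*}
\aff(p^+,\tilde p)=\int\left(\frac{\tilde p^{\,2}}{p^-}\right)^{1/4}(p^+p^-)^{1/4}(p^+)^{1/4}\le e^{6\Gamma^*/\omega}\aff(p^+,p^-)^{1/2}.
\end{align*}
Hence $\aff(p^+,p^-)\ge e^{-204\Gamma^*/\omega}$.
Finally, $\err(f)$ is the average error of a test between $p^+\otimes p^-$ and $p^-\otimes p^+$.
Le Cam's inequality $\int\min\{p,p'\}\ge\frac12\aff(p,p')^2$ gives $\err(f)\ge\frac14\aff(p^+,p^-)^4$.
\qed
\end{proof}

\begin{remark}
Let $\err^*$ be the Bayes error, and suppose that $P\ge\omega Q$ and $\Gamma(\Hc)\ge\Gamma^*/2>0$.
Theorems~\ref{thm:oracle} and~\ref{thm:bayes} give, with probability at least $1-\delta$,
\begin{align*}
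\err(\hat f)\le(4\err^*)^{c\omega}\exp\left\{C\,\frac{D+\log(1/\delta)}m\right\}.
\end{align*}
For fixed $\omega$ and $m$ above the critical order, no architecture can therefore improve the learned exponent by more than a constant factor, even with knowledge of $P$.
\end{remark}

\section{Conclusion and Discussion}
When sets consist of independent item pairs, the logarithm of the matching loss generalizes at the rate $d\log(mN)/m$.
A larger margin both lowers the loss exponentially and reduces the number of training pairs needed, down to two.
One recombined negative per positive is enough for the optimal order.
The following questions remain open.
\begin{itemize}
\item Dependent items. Our proofs exchange single item pairs between sets. They do not cover a latent style shared by all items of a set.
\item Sharp exponents. The constant in front of $\Gamma$ is small, and we have not optimized it. Without outliers, the Bayes exponent can also be much larger than $\Gamma^*$. For example, if $X_i=Y_i$ is a uniform bit, then $\Gamma^*$ is bounded while the Bayes error tends to zero with $N$.
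\item Efficient training. Evaluating $\hat\gamma(h)$ or $f_h$ takes $m/2$ singular value decompositions of size $2N$. However, $\hat\gamma$ is not concave, and we give no guarantee for maximizing it efficiently.
\end{itemize}

\end{document}
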